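\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}

\title{Coupling sparse block models one edge at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirst proved that, below the detection threshold, a sparse stochastic block model with two communities can be coupled to the Erd\H{o}s--R\'enyi graph of the same average degree at expected edit distance $O(\sqrt n)$. His proof combines transport duality, the Efron--Stein inequality and a contiguity theorem. We give a short, self-contained proof that uses none of these. The two graphs are built edge by edge from the same random numbers, the probability of a disagreement is computed exactly, and one application of Cauchy--Schwarz bounds the total. A few further lines show that the exponent $1/2$ can always be lowered.
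\end{abstract}

\section{Introduction}
In the limit theory of dense graphs, large random samples determine the limit object they were drawn from, up to measure preserving maps; see \cite{Lov12}. Bollob\'as and Riordan \cite{BR11} found that this fails for graphs with $n$ vertices and $\Theta(n)$ edges, where different models can produce almost the same graph. To make this precise, identify a graph on $[n]=\{1,\dots,n\}$ with its edge set, and consider the \emph{edit distance}
\[ \dd_1(G,H)=\min_{G'\cong G}|G'\triangle H|\le |G\triangle H|. \]
Two random graph models are \emph{essentially equivalent} if some coupling of them has expected edit distance $o(n)$.

The basic test case is a planted bisection. Fix $c>0$ and $\delta\in[-c,c]$, and let $n\ge 2c$. Give the vertices independent uniform spins $\sigma_i\in\{-1,1\}$. Given the spins, include each pair $ij$ as an edge independently with probability $(c+\delta\sigma_i\sigma_j)/n$. Let $\P$ be the law of the resulting graph, and let $\Q$ be the law of $G(n,c/n)$. We allow both signs of $\delta$, so edges may be favored either within the two communities or between them. The following is part of \cite[Conjecture 6.3]{BR11}.

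\begin{conj}\label{conj:br}
If $\delta^2<c$, then $\P$ is essentially equivalent to $\Q$.
\end{conj}

Hirst \cite[Theorem 1.2]{Hir21} settled this with the bound $O(\sqrt n)$. Our purpose is to give a simpler proof of his theorem. The proof also supplies an explicit coupling and an explicit constant.

\begin{thm}\label{thm:main}
Suppose that $|\delta|\le c$ and $\delta^2<c$. Then $\P$ and $\Q$ have a coupling $\mu$ with $\E_\mu[\dd_1(G,H)]=O(\sqrt n)$. More precisely, as soon as $n$ is large enough that
\[ t:=\frac{\delta^2}{c\,(1-c/n)}<1, \]
we have
\[ \E_\mu|G\triangle H|\le|\delta|\sqrt{\frac{n}{2(1-t)}}. \]
\end{thm}

It is suggested in \cite[Section 4]{Hir21} that $\sqrt n$ is the true order of the optimal distance. As a by-product, we find that it is not.

\begin{thm}\label{thm:better}
Under the same hypotheses, the same coupling satisfies
\[
\E_\mu|G\triangle H|=
\begin{cases}
O(1) & \text{if } |\delta|<1/2,\\
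O(\log n) & \text{if } |\delta|=1/2,\\
O(n^{\alpha}) & \text{if } |\delta|>1/2,
\end{cases}
\]
where in the last case $\alpha=\log(2|\delta|)/\log(4c)<1/2$.
\end{thm}

Hirst's proof, the only earlier one we know of, is indirect. If no good coupling existed, Monge--Kantorovich duality would give a Lipschitz function whose means under $\P$ and $\Q$ are far apart. The Efron--Stein inequality would turn this function into a consistent test, contradicting the contiguity theorem of Mossel, Neeman and Sly \cite{MNS15}. That theorem rests on a second moment estimate and small subgraph conditioning. Only the second moment estimate is really needed to rule out a test, but even then the argument requires duality and a variance inequality on top of it. We dispense with both, and an elementary count does the work of the second moment estimate. The only facts we quote are the Cauchy--Schwarz inequality and the existence of Euler circuits.

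The tools themselves are classical. The coupling is the sequential one used by Marton \cite{Mar86} to prove her transport inequality. Edge-by-edge couplings with $G(n,p)$ have been used for random geometric graphs \cite{LMSY22}, and conditional edge probabilities also govern the transport distance for exponential random graphs \cite{Win26}. For transport bounds in terms of a second moment, see for instance \cite{Jou12}. The sum over even graphs below is the high temperature expansion of the Ising model, which was applied to spin glasses in \cite{ALR87}; the corresponding orthogonal expansion for block models appears in \cite{HS17}. What we add is the observation that this expansion gives the exact cost of the sequential coupling, in a form that is easy to bound.

\section{Preliminaries}
\subsection{The sequential coupling}
Order the $\binom n2$ pairs of vertices arbitrarily. A \emph{history} for a pair $e$ is a vector $x=(x_f)_{f<e}$ of zeros and ones, recording which of the earlier pairs are edges. Write $\P(x)$ and $\Q(x)$ for its probabilities in the two models. Write $\P(x,1)$ for the probability under $\P$ that the history is $x$ and $e$ is an edge.

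Take independent uniform variables $U_e\in[0,1]$ and go through the pairs in order. With $x$ denoting the history of $G$ so far, declare
\[ e\in G \iff U_e<\frac{\P(x,1)}{\P(x)},\qquad\quad e\in H\iff U_e<\frac cn. \]
Histories with $\P(x)=0$ almost surely do not arise. By construction $G\sim\P$ and $H\sim\Q$, and we let $\mu$ be their joint law. The graphs disagree at $e$ exactly when $U_e$ falls between the two thresholds, so
\begin{equation}\label{eq:disagree}
\mu(e\in G\triangle H)=\sum_x\Big|\P(x,1)-\frac cn\,\P(x)\Big|,
\end{equation}
where the sum runs over all histories for $e$.

\subsection{Stochastic block models}
For a pair $f=ij$, put $\sigma_f=\sigma_i\sigma_j$ and
\[
Z_f=\begin{cases}\delta/c&\text{if } x_f=1,\\ -\delta/(n-c)&\text{if } x_f=0.\end{cases}
\]
These values are chosen so that, given the spins, each value of $x_f$ is $1+\sigma_fZ_f$ times as likely as it is under $\Q$. Thus a history $x$ for $e$ has conditional probability
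\begin{equation}\label{eq:lr}
\P(x\mid\sigma)=\Q(x)\prod_{f<e}(1+\sigma_fZ_f).
\end{equation}
Under $\Q$ the $Z_f$ are independent, with mean $0$ and variance $\delta^2/(c(n-c))=t/n$. The products $Z_A=\prod_{f\in A}Z_f$, indexed by sets of pairs, therefore satisfy
\begin{equation}\label{eq:orth}
\E_\Q[Z_A^2]=(t/n)^{|A|},\qquad \E_\Q[Z_AZ_B]=0\quad\text{for }A\ne B.
\end{equation}

\section{Proofs}
The plan is to substitute \eqref{eq:lr} into \eqref{eq:disagree} and average over the spins. Call a graph $F$ \emph{even} if all its degrees are even. The product $\prod_{f\in F}\sigma_f=\prod_i\sigma_i^{\deg_F(i)}$ has mean $1$ if $F$ is even and mean $0$ otherwise, so only even graphs survive the averaging. There are few of them.

\begin{lem}\label{lem:count}
At most $n^k$ even graphs on $[n]$ have exactly $k$ edges.
\end{lem}

\begin{proof}
We imitate the standard cycle notation for permutations. For each component with an edge, list the vertices along an Euler circuit starting at its least vertex, omitting the final return. Concatenate these lists in decreasing order of their first entries to get a word in $[n]^k$. A new list begins exactly at each letter that is strictly smaller than all earlier letters. So the word determines the circuits, and hence the graph.
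\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Fc_e$ be the set of even graphs whose last edge is $e$, and put
\[ S_e=\sum_{F\in\Fc_e}Z_{F\setminus\{e\}}. \]
Given the spins, $e$ is an edge with probability $(c+\delta\sigma_e)/n$, independently of its history. Using \eqref{eq:lr} and expanding the product, we get
\[
\P(x,1)-\frac cn\,\P(x)
=\Q(x)\,\E_\sigma\Big[\frac{\delta\sigma_e}{n}\prod_{f<e}(1+\sigma_fZ_f)\Big]
=\frac\delta n\,\Q(x)\,S_e(x).
\]
Summing \eqref{eq:disagree} over $e$ now gives the exact cost of the coupling:
\begin{equation}\label{eq:cost}
\E_\mu|G\triangle H|=\frac{|\delta|}{n}\sum_e\E_\Q|S_e|.
\end{equation}
The sets $\Fc_e$ partition the nonempty even graphs. By Cauchy--Schwarz, followed by \eqref{eq:orth} and Lemma \ref{lem:count},
\begin{equation}\label{eq:cs}
\Big(\sum_e\E_\Q|S_e|\Big)^2
\le\binom n2\sum_e\E_\Q[S_e^2]
\le\frac{n^2}{2}\sum_{k\ge1}n^k\Big(\frac tn\Big)^{k-1}
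=\frac{n^3}{2(1-t)}.
\end{equation}
Together, \eqref{eq:cost} and \eqref{eq:cs} give the stated bound. It is $O(\sqrt n)$ because $t\to\delta^2/c<1$.
\end{proof}

This completes the proof of Hirst's theorem. To improve the exponent, we estimate the small even graphs in \eqref{eq:cost} by the triangle inequality instead.

\begin{proof}[Proof of Theorem \ref{thm:better}]
Fix an integer $K\ge1$, and split each $S_e$ into the terms with $|F|\le K$ and those with $|F|>K$. Since $\E_\Q|Z_f|=2|\delta|/n$, independence and Lemma \ref{lem:count} show that the first group contributes at most $\sum_{k=1}^Kn^k(2|\delta|/n)^{k-1}$ to $\sum_e\E_\Q|S_e|$. For the second group, repeat \eqref{eq:cs} with the sum restricted to $k>K$. Then \eqref{eq:cost} gives
\begin{equation}\label{eq:split}
\E_\mu|G\triangle H|\le|\delta|\sum_{k=1}^{K}(2|\delta|)^{k-1}+|\delta|\sqrt{\frac{n\,t^K}{2(1-t)}}.
\end{equation}
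If $|\delta|<1/2$, let $K\to\infty$ to get the bound $|\delta|/(1-2|\delta|)$. Otherwise $4c>4\delta^2\ge1$, and we take $K=\lceil\log n/\log(4c)\rceil$, so that
\[ n\,t^K\le(4ct)^K=(2|\delta|)^{2K}(1-c/n)^{-K}=O\big((2|\delta|)^{2K}\big). \]
The right side of \eqref{eq:split} is then $O(K)=O(\log n)$ if $|\delta|=1/2$, and $O((2|\delta|)^K)=O(n^\alpha)$ if $|\delta|>1/2$. Finally, $\alpha<1/2$ because $(2|\delta|)^2<4c$.
\end{proof}

\section{Concluding remarks}
Conjecture \ref{conj:br} leaves out the boundary case $\delta^2=c$, but the explicit constant in Theorem \ref{thm:main} lets us treat it too. Put $\delta'=(1-n^{-1/3})\delta$. Using common spins and common uniform variables, the block models with parameters $\delta$ and $\delta'$ differ in at most $|\delta-\delta'|n/2=O(n^{2/3})$ edges on average. For $\delta'$ we have $1-t\sim2n^{-1/3}$, so the bound of Theorem \ref{thm:main} is also $O(n^{2/3})$. Composing the two couplings gives expected distance $O(n^{2/3})$ at the threshold. Beyond it, when $\delta^2>c$, Banks, Mohanty and Raghavendra \cite[Theorem 2.2]{BMR21} show that $\P$ and $\Q$ can be distinguished with high probability even after $\rho n$ adversarial edits, for some constant $\rho>0$.

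By Theorem \ref{thm:better}, any graph parameter that changes by at most one per edit has expectations under $\P$ and $\Q$ that differ by $o(\sqrt n)$ when $\delta^2<c$. This includes the minimum bisection, which motivated the guess of $\Theta(\sqrt n)$ in \cite{Hir21}.

We do not claim that the exponent $\alpha$ is optimal. For $\delta>1$, the cycle packing argument of \cite{Hir21} gives a lower bound of order $\delta^k/k$ with $k\approx(\log n)^{1/3}$. (Theorem 1.3 of the arXiv version is stated with $c^k$ in place of $\delta^k$, but its proof yields $\delta^k$, and the stated form fails at $\delta=0$.) This grows more slowly than any power of $n$, so a gap remains between the two bounds.

\begin{thebibliography}{LMSY22}

\bibitem[ALR87]{ALR87}
M.~Aizenman, J.~L. Lebowitz, and D.~Ruelle.
Some rigorous results on the Sherrington--Kirkpatrick spin glass model.
\emph{Comm. Math. Phys.}, 112:3--20, 1987.

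\bibitem[BMR21]{BMR21}
J.~Banks, S.~Mohanty, and P.~Raghavendra.
Local statistics, semidefinite programming, and community detection.
In \emph{Proceedings of SODA}, 2021. Numbering follows arXiv:1911.01960.

\bibitem[BR11]{BR11}
B.~Bollob\'as and O.~Riordan.
Sparse graphs: metrics and random models.
\emph{Random Structures Algorithms}, 39(1):1--38, 2011.

\bibitem[Hir21]{Hir21}
J.~Hirst.
Optimal couplings between sparse block models.
\emph{Proc. Amer. Math. Soc.}, 149:97--105, 2021. References are to the version arXiv:1910.05442.

\bibitem[HS17]{HS17}
S.~B. Hopkins and D.~Steurer.
Efficient Bayesian estimation from few samples: community detection and related problems.
In \emph{Proceedings of FOCS}, 2017.

\bibitem[Jou12]{Jou12}
B.~Jourdain.
Equivalence of the Poincar\'e inequality with a transport-chi-square inequality in dimension one.
arXiv:1206.5931, 2012.

\bibitem[LMSY22]{LMSY22}
S.~Liu, S.~Mohanty, T.~Schramm, and E.~Yang.
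Testing thresholds for high-dimensional sparse random geometric graphs.
In \emph{Proceedings of STOC}, 2022.

\bibitem[Lov12]{Lov12}
L.~Lov\'asz.
\emph{Large networks and graph limits}.
American Mathematical Society, Providence, RI, 2012.

\bibitem[Mar86]{Mar86}
K.~Marton.
A simple proof of the blowing-up lemma.
\emph{IEEE Trans. Inform. Theory}, 32(3):445--446, 1986.

\bibitem[MNS15]{MNS15}
E.~Mossel, J.~Neeman, and A.~Sly.
Reconstruction and estimation in the planted partition model.
\emph{Probab. Theory Related Fields}, 162(3--4):431--461, 2015.

\bibitem[Win26]{Win26}
V.~Winstein.
Wasserstein distances between ERGMs and Erd\H{o}s--R\'enyi models.
arXiv:2601.14170, 2026.

\end{thebibliography}

\end{document}
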